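# The Regret Bound of PageRank Bandits: A Short Proof and the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank Bandits (PRB) predicts links online by propagating neural bandit scores over a graph. Its main guarantee, due to Ban et al., is a regret bound of $\widetilde O(\sqrt{\tilde d kT})\sqrt{\max(\tilde d,S^2)}$, assuming that the neural tangent kernel matrix satisfies $\mathbf H\succeq\lambda_0\mathbf I$. The statement does not say whether $\widetilde O$ may depend on $\lambda_0$. This paper settles both readings. If it may, the theorem follows in a few lines from two determinant inequalities, with an explicit constant and with probability one. The bound is then never better than the trivial bound $T$. If it may not, the theorem is false: on an instance with $k=3$, $\tilde d\le3$ and $S^2\le2$, PRB has regret $T$ with probability at least $1/5$. The same instance shows that the dependence $\lambda_0^{-1/2}$ in the short proof is optimal up to logarithms. Finally, replacing the scores of PRB by upper confidence bounds gives the stated rate with no dependence on $\lambda_0$.

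## 1 Introduction

Online link prediction asks a learner to propose one of $k$ candidate links in each of $T$ rounds, observing only whether the proposed link forms. Ban et al. [1] introduced PRB for this task. It scores the candidates with two neural networks and smooths the scores by PageRank. Their main result [1, Theorem 5.1] states that, for sufficiently large width $m$ and learning rates $T^3/\sqrt m$, with probability at least $1-\delta$,

$$\mathbf R_T\le \widetilde O\big(\sqrt{\tilde d kT}\big)\cdot\sqrt{\max(\tilde d,S^2)}. \tag{1.1}$$

Here $\tilde d$ and $S$ are complexity terms defined through the neural tangent kernel (NTK) matrix $\mathbf H$, which is assumed to satisfy $\mathbf H\succeq\lambda_0\mathbf I$. The argument in [1] uses fourteen lemmas, and we know of no other proof or correction.

The number $\lambda_0$ appears neither in (1.1) nor in the width condition. However, that argument needs a width at which the empirical kernel is within $\lambda_0/2$ of $\mathbf H$, so the asymptotic notation of [1] already suppresses $\lambda_0$ once. On the other hand, [1] interprets (1.1) as sublinear regret, which requires $\lambda_0\to0$ as $T$ grows. Both readings therefore need an answer. The contributions are as follows.

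**A Short Proof.** We prove (1.1) with the explicit prefactor $k^{-1}\sqrt{\log(1+Tk)/\log(1+\lambda_0)}$. The proof only observes that the eigenvalue assumption makes $\tilde d$ large. It uses no property of the networks, of gradient descent or of PageRank.

**Sharpness.** We do not prove (1.1) for PRB with a constant free of $\lambda_0$, because that statement is false. We give a counterexample satisfying every hypothesis of [1]. It also shows that no analysis can improve the power of $\lambda_0$ in our prefactor.

**A Repaired Algorithm.** With upper confidence bounds as scores, and the PageRank and selection steps unchanged, (1.1) holds without $\lambda_0$ and without the factor $\sqrt k$. A maximum principle handles the graph.

## 2 Related Work

**Contextual Bandits.** The terms $\tilde d$ and $S$ and the eigenvalue assumption come from NeuralUCB [2]. The two-network score comes from EE-Net [3, 4]. The closest earlier work is that of Deb et al. [5, Appendix A], who show that the regret *bounds* of NeuralUCB and neural Thompson sampling can be $\Omega(T)$ under the same assumption. Our short proof applies their insight to (1.1). Our counterexample differs in that the bound is small while the *actual regret* is linear. The scores of the repaired algorithm are those of kernel UCB [6, 7], used with the NTK in [8]. Their confidence and potential estimates are due to Abbasi-Yadkori et al. [9] and are reproved below.

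**Greedy Selection and Wide Networks.** Greedy rules are well known to lock onto a bad arm; see [10] for a general characterization. The counterexample shows that the exploration network of PRB does not prevent this. It uses two standard ideas from the theory of wide networks [11, 12]: the parameters stay near initialization, and few ReLU gates change.

## 3 Problem Definition

We use the model of [1]. Let $G_0$ be an undirected graph on a node set $V$. In round $t\in[T]$, the learner sees a serving node $v_t$ and candidates $v_{t,1},\dots,v_{t,k}$ with unit contexts $x_{t,1},\dots,x_{t,k}$. The contexts are fixed in advance. The learner selects an index $\hat i$ and observes $r_{t,\hat i}\in\{0,1\}$. The graph $G_t$ is $G_{t-1}$ with the edge $[v_t,v_{t,\hat i}]$ added if the reward is $1$.

Let $\mathbf P_t$ be the random-walk matrix of $G_{t-1}$, that is, the adjacency matrix with each row divided by its degree. Rows of isolated nodes are zero. For a vector indexed by $V$, the notation $[i]$ denotes its entry at $v_{t,i}$.

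For an unknown bounded function $y$, let $\mathbf y_t[i]=y(x_{t,i})$, with $\mathbf y_t$ zero outside the candidates. Given $\alpha\in(0,1)$, define $\mathbf v_t^*$ by

$$\mathbf v_t^*=\alpha\mathbf P_t\mathbf v_t^*+(1-\alpha)\mathbf y_t. \tag{3.1}$$

Conditionally on the past, $r_{t,i}$ has mean $\mathbf v_t^*[i]$, so $\mathbf v_t^*[i]\in[0,1]$. The pseudo-regret is

$$\mathbf R_T=\sum_{t=1}^T\Big(\max_{i\in[k]}\mathbf v_t^*[i]-\mathbf v_t^*[\hat i]\Big). \tag{3.2}$$

The theorem in [1] also sets $\tilde r_{t,i}=r_{t,i}$, where $\tilde r_{t,i}$ has mean $y(x_{t,i})$. Taking expectations gives

$$\mathbf v_t^*[i]=y(x_{t,i})\qquad\text{for all }t\in[T],\ i\in[k]. \tag{3.3}$$

## 4 Algorithms

PRB uses two independently initialized networks $f_1,f_2$ of depth $L\ge2$ and width $m$. Each has the form $\mathbf W_L\sigma(\mathbf W_{L-1}\cdots\sigma(\mathbf W_1z))$, where $\sigma$ is the ReLU. The initial entries are independent, with law $\mathcal N(0,1/m)$ in $\mathbf W_L$ and $\mathcal N(0,2/m)$ elsewhere. Write $\phi_t(x)=\nabla_\theta f_1(x;\theta^1_{t-1})$.

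> **Algorithm 1 (PRB [1]).** In round $t$:
> 1. Set $\mathbf h_t[i]=f_1(x_{t,i};\theta^1_{t-1})+f_2(\phi_t(x_{t,i});\theta^2_{t-1})$, with $\mathbf h_t$ zero outside the candidates.
> 2. Solve $\mathbf v_t=\alpha\mathbf P_t\mathbf v_t+(1-\alpha)\mathbf h_t$.
> 3. Select $\hat i\in\arg\max_{i\in[k]}\mathbf v_t[i]$, observe $r_{t,\hat i}$, and update the graph.
> 4. Take one gradient step on half the squared error for each network. For $f_1$, use rate $\eta_1$ and the sample $(x_{t,\hat i},\,r_{t,\hat i})$. For $f_2$, use rate $\eta_2$ and the sample $(\phi_t(x_{t,\hat i}),\,r_{t,\hat i}-f_1(x_{t,\hat i};\theta^1_{t-1}))$.

**PRB-UCB.** The repaired algorithm takes as input $\delta\in(0,1)$, a number $B$, and the NTK $K$ of Definition 5.1. After $t$ rounds, let $\mathbf K_t$ be the kernel matrix of the selected contexts, $\mathbf c_t(x)$ their kernel values with $x$, and $\mathbf r_t$ their rewards. Put

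$$\begin{aligned}
\mu_t(x)&=\mathbf c_t(x)^\top(\mathbf I+\mathbf K_t)^{-1}\mathbf r_t,\\
s_t(x)^2&=K(x,x)-\mathbf c_t(x)^\top(\mathbf I+\mathbf K_t)^{-1}\mathbf c_t(x),\\
\beta_t&=B+\sqrt{\log\det(\mathbf I+\mathbf K_t)+2\log(1/\delta)}.
\end{aligned}$$

PRB-UCB uses $\mathbf h_t[i]=\mu_{t-1}(x_{t,i})+\beta_{t-1}s_{t-1}(x_{t,i})$ in Step 1, keeps Steps 2 and 3, and omits Step 4.

## 5 Regret Analysis

We first recall the kernel of [1], written for unit vectors.

**Definition 5.1 (NTK).** For standard Gaussians $a,b$ with correlation $u$, let $\kappa_1(u)=2\mathbb E[\sigma(a)\sigma(b)]$ and $\kappa_0(u)=2\mathbb E[\sigma'(a)\sigma'(b)]$. Starting from $H^0=\Sigma^0=\langle x,x'\rangle$, set

$$\Sigma^l=\kappa_1(\Sigma^{l-1}),\qquad H^l=H^{l-1}\kappa_0(\Sigma^{l-1})+\Sigma^l,\qquad K(x,x')=\tfrac12(H^L+\Sigma^L).$$

Let $\mathbf H$ be the $Tk\times Tk$ matrix of $K$ on all contexts, and let $\mathbf y=[y(x_{t,i})]_{t,i}$. Define

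$$\tilde d=\frac{\log\det(\mathbf I+\mathbf H)}{\log(1+Tk)},\qquad S=\sqrt{\mathbf y^\top\mathbf H^{-1}\mathbf y}.$$

**Assumption 5.1.** $\mathbf H\succeq\lambda_0\mathbf I$ for some $\lambda_0>0$.

**Theorem 5.1.** *Under Assumption 5.1, every run of Algorithm 1, for any $\alpha$, depth, width and learning rates, satisfies*

$$\mathbf R_T\le\frac1k\sqrt{\frac{\log(1+Tk)}{\log(1+\lambda_0)}}\cdot\sqrt{\tilde dkT}\cdot\sqrt{\max(\tilde d,S^2)}. \tag{5.1}$$

*In particular, (1.1) holds with probability one, with a hidden constant depending only on $\lambda_0$.*

The proof (Appendix B) shows that the right side of (5.1) is at least $T$, so the bound holds for any selection rule. For $\lambda_0\le1$, the prefactor is $\widetilde O(\lambda_0^{-1/2}/k)$. The next theorem shows that a closer study of PRB cannot remove this dependence.

**Theorem 5.2.** *Let $\alpha\in(0,1)$, $L=2$ and $k=3$. For every sufficiently large $T$, there is an instance with deterministic rewards that satisfies (3.3) and*

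$$\frac1{3T}\le\lambda_{\min}(\mathbf H)\le\frac1{2T},\qquad\tilde d\le3,\qquad S^2\le2,$$

*with the following property. For all $m\ge T^{10}$ and $\eta_1,\eta_2\in[0,T^{-2}]$, Algorithm 1 has $\mathbf R_T=T$ with probability at least $1/5$ over the initialization.*

Theorem 5.2 (proved in Appendix C) has three consequences.

First, it covers the parameters of [1], because $T^3/\sqrt m\le T^{-2}$ when $m\ge T^{10}$. Strengthening the width condition does not help.

Second, on this instance $\sqrt{\tilde dkT}\sqrt{\max(\tilde d,S^2)}\le\sqrt{27T}$. With $\lambda_0=\lambda_{\min}(\mathbf H)$, any prefactor valid for $\delta<1/5$ is therefore at least

$$\sqrt{T/27}\ \ge\ \frac1{9\sqrt{\lambda_0}}.$$

So (1.1) is false if $\widetilde O$ hides only logarithms, even if these include $\log(1/\lambda_0)$. The power of $\lambda_0$ in (5.1) is optimal.

Third, it locates a gap in [1, Appendix E]. The last step there bounds $\|\mathbf y_t-\mathbf h_t\|_2$, an error over all candidates, using an estimate for networks trained on the choices of another policy. On our instance, with probability at least $1/5$, this error is $\sqrt2-o(1)$ in every round.

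The intended guarantee does hold once the scores are optimistic.

**Theorem 5.3.** *Suppose Assumption 5.1 and (3.3) hold and $B\ge S$. Let $D=\tilde d\log(1+Tk)$. With probability at least $1-\delta$ over the rewards, PRB-UCB satisfies*

$$\mathbf R_T\le2\Big(B+\sqrt{D+2\log(1/\delta)}\Big)\sqrt{2TD}.$$

For $B=O(S+\sqrt{\tilde d})$, this is $\widetilde O(\sqrt{\tilde dT})\sqrt{\max(\tilde d,S^2)}$, with no dependence on $\lambda_0$, $\alpha$ or the graph. The proof is in Appendix D.

## 6 Conclusion

With a constant depending on $\lambda_0$, the regret bound of PRB follows from two determinant inequalities. The resulting power of $\lambda_0$ is optimal, so the bound does not give sublinear regret for PRB. Replacing the learned scores by confidence bounds restores the intended rate.

## References

[1] Y. Ban, J. Zou, Z. Li, Y. Qi, D. Fu, J. Kang, H. Tong, J. He. PageRank bandits for link prediction. NeurIPS, 2024. arXiv:2411.01410.

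[2] D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

[3] Y. Ban, Y. Yan, A. Banerjee, J. He. EE-Net: Exploitation-exploration neural networks in contextual bandits. ICLR, 2022.

[4] Y. Ban, Y. Yan, A. Banerjee, J. He. Neural exploitation and exploration of contextual bandits. JMLR 27, 2026. arXiv:2305.03784.

[5] R. Deb, Y. Ban, S. Zuo, J. He, A. Banerjee. Contextual bandits with online neural regression. arXiv:2312.07145, 2023.

[6] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[7] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[8] P. Kassraie, A. Krause. Neural contextual bandits without regret. AISTATS, 2022.

[9] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

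[10] A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

[11] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

[12] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[13] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

## A Limitations

Theorem 5.2 is a worst-case result. Its graph size and context dimension are linear in $T$, and neither quantity appears in (1.1). It does not bear on the experiments of [1], which use narrower networks and a different training procedure. Theorem 5.3 concerns a modified algorithm that, like NeuralUCB, needs an upper bound on $S$.

## B Proof of Theorem 5.1

Expected rewards lie in $[0,1]$, so $\mathbf R_T\le T$. Since $\kappa_0(1)=\kappa_1(1)=1$, every diagonal entry of $\mathbf H$ equals $(L+2)/2\ge1$. Writing the determinant as a product over the $Tk$ eigenvalues gives

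$$\det(\mathbf I+\mathbf H)\ge1+\operatorname{tr}\mathbf H\ge1+Tk,\qquad\det(\mathbf I+\mathbf H)\ge(1+\lambda_0)^{Tk}.$$

The first inequality says $\tilde d\ge1$. The second says $Tk\le\tilde d\,\log(1+Tk)/\log(1+\lambda_0)$. Hence

$$\mathbf R_T^2\le T^2=\frac{Tk\cdot kT}{k^2}\le\frac{\log(1+Tk)}{k^2\log(1+\lambda_0)}\cdot\tilde dkT\cdot\max(\tilde d,S^2).\qquad\blacksquare$$

## C Proof of Theorem 5.2

The initial outputs of both networks have order $m^{-1/2}$. While all observed rewards are zero, training changes these outputs by much less than $m^{-1/2}$. An initial preference for a zero-reward candidate therefore persists for all $T$ rounds.

Throughout, $T\to\infty$, and all $O(\cdot)$ and $o(\cdot)$ bounds are uniform in $t$, $i$, $m\ge T^{10}$ and the learning rates. Put $\gamma=(\log T)/\sqrt m$.

### C.1 Preliminaries

**Contexts.** Let $e$ and $e_{t,i}$, for $t\in[T]$ and $i\in[3]$, be orthonormal. Put $\rho=\cos(1/T)$, $\zeta_1=1$ and $\zeta_2=\zeta_3=-1$. Define

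$$x_{t,i}=\zeta_i\sqrt\rho\,e+\sqrt{1-\rho}\,e_{t,i},\qquad y(x)=\mathbb 1\{\langle x,e\rangle<0\},\qquad r_{t,i}=y(x_{t,i}).$$

The contexts are unit vectors, and $\|x_{t,i}-\zeta_ie\|^2=2-2\sqrt\rho\le2(1-\rho)\le T^{-2}$. Candidate $1$ has reward $0$, and the other two have reward $1$.

**Graph.** Each round $t$ has six nodes of its own, joined in $G_0$ by the edges

$$[v_t,v_t'],\qquad[v_{t,1},v_{t,1}'],\qquad[v_{t,2},v_{t,3}].$$

Earlier rounds do not touch these nodes, so the three edges are components of $G_{t-1}$. Solving the PageRank equation on them gives

$$\mathbf v_t[1]=\frac{\mathbf h_t[1]}{1+\alpha},\qquad\mathbf v_t[2]=\frac{\mathbf h_t[2]+\alpha\mathbf h_t[3]}{1+\alpha},\qquad\mathbf v_t[3]=\frac{\mathbf h_t[3]+\alpha\mathbf h_t[2]}{1+\alpha}. \tag{C.1}$$

The same formulas with $\mathbf y_t$ in place of $\mathbf h_t$ show that $\mathbf v_t^*$ equals $(0,1,1)$ on the candidates. Thus (3.3) holds on every run.

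**Lemma C.1 (Complexity terms).** *For large $T$, we have $1/(3T)\le\lambda_{\min}(\mathbf H)\le1/(2T)$, $\tilde d\le3$ and $S^2\le2$.*

*Proof.* For $\omega\in[0,\pi]$, the arc-cosine formulas [13] are

$$\kappa_0(\cos\omega)=1-\frac\omega\pi,\qquad\kappa_1(\cos\omega)=\cos\omega+\frac{\sin\omega-\omega\cos\omega}\pi.$$

For $L=2$, we have $K(x,x')=\kappa(\langle x,x'\rangle)$, where

$$\kappa(u)=\kappa_1(\kappa_1(u))+\tfrac12\big(u\kappa_0(u)+\kappa_1(u)\big)\kappa_0(\kappa_1(u)).$$

This function is continuous, with $\kappa(1)=2$ and $\kappa(-1)=1/\pi$. As $\omega\to0$, we have $\kappa_1(\cos\omega)=\cos\omega+O(\omega^3)$, so $\arccos\kappa_1(\cos\omega)=\omega+O(\omega^2)$. Therefore

$$\kappa(\cos\omega)=2-\frac{3\omega}{2\pi}+O(\omega^2).$$

Distinct contexts $x_{t,i}$ and $x_{t',i'}$ have inner product $\zeta_i\zeta_{i'}\rho$. With $\boldsymbol\zeta=[\zeta_i]_{t,i}$, this gives

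$$\mathbf H=\lambda\mathbf I+a\mathbf 1\mathbf 1^\top+b\boldsymbol\zeta\boldsymbol\zeta^\top,\qquad\lambda=2-\kappa(\rho),\quad a=\frac{\kappa(\rho)+\kappa(-\rho)}2,\quad b=\frac{\kappa(\rho)-\kappa(-\rho)}2.$$

Here $T\lambda\to3/(2\pi)\in(1/3,1/2)$, while $a\to1+1/(2\pi)$ and $b\to1-1/(2\pi)$. In particular, $a,b\ge1/2$ for large $T$.

All but two eigenvalues of $\mathbf H$ equal $\lambda$, and the other two lie between $\lambda$ and $\operatorname{tr}\mathbf H=6T$. Hence $\lambda_{\min}(\mathbf H)=\lambda$, and for large $T$,

$$\log\det(\mathbf I+\mathbf H)\le3T\lambda+2\log(1+6T)\le3\log(1+3T).$$

Finally, $\mathbf H\succeq\frac12qq^\top$ implies $q^\top\mathbf H^{-1}q\le2$, as one sees by evaluating both quadratic forms at $\mathbf H^{-1}q$. This applies to $q=\mathbf 1$ and $q=\boldsymbol\zeta$. Since $\mathbf y=(\mathbf 1-\boldsymbol\zeta)/2$, the triangle inequality gives $S\le\sqrt2$. $\blacksquare$

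### C.2 Regret analysis

Both networks have the form $g(z;\theta)=w^\top\sigma(Wz)$ with $\theta=(W,w)$. The gradient is

$$\nabla_\theta g(z;\theta)=\big((w\odot\sigma'(Wz))z^\top,\ \sigma(Wz)\big), \tag{C.2}$$

where $\sigma'(0)$ is any fixed value in $[0,1]$. For a fixed $z$ of any dimension, $\|W_0z\|^2$ has the law of $2\|z\|^2\chi^2_m/m$, and $\|w_0\|^2$ has the law of $\chi_m^2/m$. By Chebyshev's inequality, each of the statements

$$\|z\|\le\|W_0z\|\le2\|z\|,\qquad\|w_0\|\le2 \tag{C.3}$$

fails with probability $O(1/m)$.

**Lemma C.2 (Small labels).** *Let $z_{\pm1}$, $z_{t,i}$ and $b_t$ be deterministic, with*

$$\|z_{\pm1}\|=O(1),\qquad\|z_{t,i}-z_{\zeta_i}\|=O(T^{-1/8}),\qquad|b_t|=O(\gamma).$$

*Train $g$ by successive gradient steps of rate at most $T^{-2}$ on $\frac12(g(z_{t,1};\theta)-b_t)^2$. With probability $1-o(1)$, for all $t$ and $i$,*

$$|g(z_{\pm1};\theta_0)|=O(\gamma),\qquad\|\theta_{t-1}-\theta_0\|=O(\gamma/T),\qquad|g(z_{t,i};\theta_{t-1})-g(z_{\zeta_i};\theta_0)|=O(T^{-1/8}\gamma).$$

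*Proof.* By a union bound, we may assume (C.3) for the $3T+2$ vectors $z_{\pm1}$ and $z_{t,i}-z_{\zeta_i}$.

For any $q$ determined by $W_0$, the Gaussian tail bound gives $|w_0^\top q|\le\gamma\|q\|$ except with probability $2e^{-(\log T)^2/2}$. Apply this to the vectors $\sigma(W_0z_{\pm1})$ and $\sigma(W_0z_{t,i})-\sigma(W_0z_{\zeta_i})$. Since $\sigma$ is $1$-Lipschitz, with probability $1-o(1)$,

$$|g(z_{\pm1};\theta_0)|=O(\gamma),\qquad|g(z_{t,i};\theta_0)-g(z_{\zeta_i};\theta_0)|=O(T^{-1/8}\gamma). \tag{C.4}$$

By (C.2)–(C.4), there is a constant $C$ with two properties. First, $|g(z_{t,1};\theta_0)-b_t|\le C\gamma$. Second, on the unit ball around $\theta_0$, each $g(z_{t,i};\cdot)$ is $C$-Lipschitz and has gradient norm at most $C$.

If $\|\theta_{t-1}-\theta_0\|\le\gamma\le1$, the residual in round $t$ is at most $2C\gamma$. The step then has length at most $2C^2\gamma/T^2$. For $T\ge2C^2$, induction gives

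$$\|\theta_t-\theta_0\|\le2C^2\gamma\,t/T^2\le2C^2\gamma/T\le\gamma\qquad(t\le T).$$

The last claim follows from this bound, the Lipschitz property and (C.4). $\blacksquare$

**Lemma C.3 (Gradient features).** *With probability $1-o(1)$, we have $\|\nabla_\theta f_1(\pm e;\theta^1_0)\|=O(1)$, and for all $t$, $i$ and all $\theta$ with $\|\theta-\theta_0^1\|\le1/T$,*

$$\|\nabla_\theta f_1(x_{t,i};\theta)-\nabla_\theta f_1(\zeta_ie;\theta_0^1)\|=O(T^{-1/8}).$$

*Proof.* Assume (C.3) for $e$ and all $x_{t,i}-\zeta_ie$. With (C.2), this gives the first claim. By Chebyshev's inequality, with probability $1-o(1)$ we also have

$$\sum_jw_{0,j}^4\le\frac4m,\qquad\#\{j:|(W_0e)_j|\le(mT)^{-1/2}\}\le\frac m{\sqrt T}.$$

Indeed, the first sum has mean $3/m$ and variance $96/m^3$. The second quantity is binomial with success probability at most $1/\sqrt{\pi T}$.

Put $p=\zeta_iW_0e$ and $p'=Wx_{t,i}$, so that $\|p'-p\|\le3/T$. Let $J=\{j:\sigma'(p_j')\ne\sigma'(p_j)\}$. Every $j\in J$ satisfies $|p_j|\le|p_j'-p_j|$. Splitting $J$ according to whether $|p_j|\le(mT)^{-1/2}$ gives

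$$|J|\le m/\sqrt T+mT\|p'-p\|^2=O(m/\sqrt T).$$

By Cauchy–Schwarz, $\sum_{j\in J}w_{0,j}^2\le(4|J|/m)^{1/2}=O(T^{-1/4})$. By (C.2), the difference of the gradients has norm at most

$$\|p'-p\|+\|w-w_0\|+\Big(\sum_{j\in J}w_{0,j}^2\Big)^{1/2}+\|w_0\|\,\|x_{t,i}-\zeta_ie\|=O(T^{-1/8}).\qquad\blacksquare$$

*Proof of Theorem 5.2.* Lemma C.1 gives the bounds on $\lambda_{\min}(\mathbf H)$, $\tilde d$ and $S$. Consider the *forced run*, which follows Algorithm 1 except that it always selects candidate $1$. All its rewards are zero, so the trajectory of $f_1$ depends only on $\theta_0^1$.

Apply Lemma C.2 to $f_1$ with $z_{\pm1}=\pm e$, $z_{t,i}=x_{t,i}$ and $b_t=0$. Condition on a value of $\theta_0^1$ for which the conclusions of Lemmas C.2 and C.3 hold. Then

$$z_{\pm1}=\nabla_\theta f_1(\pm e;\theta^1_0),\qquad z_{t,i}=\phi_t(x_{t,i}),\qquad b_t=-f_1(x_{t,1};\theta^1_{t-1})$$

are deterministic and satisfy the hypotheses of Lemma C.2. Since $\theta_0^2$ is independent of $\theta_0^1$, that lemma applies to $f_2$ as well. Thus, with probability $1-o(1)$, the forced run satisfies

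$$\mathbf h_t[i]=f_1(\zeta_ie;\theta_0^1)+f_2(z_{\zeta_i};\theta_0^2)+O(T^{-1/8}\gamma)\qquad\text{for all }t,i.$$

By (C.1), there is a deterministic $\varepsilon_T=O(T^{-1/8}\log T)=o(1)$ such that, on this event,

$$\mathbf v_t[1]-\max(\mathbf v_t[2],\mathbf v_t[3])\ge\Gamma_1+\Gamma_2-\varepsilon_T/\sqrt m\qquad\text{for all }t, \tag{C.5}$$

where

$$\Gamma_1=\frac{f_1(e;\theta_0^1)}{1+\alpha}-f_1(-e;\theta_0^1),\qquad\Gamma_2=\frac{f_2(z_1;\theta_0^2)}{1+\alpha}-f_2(z_{-1};\theta_0^2).$$

Given the first layer $W_0$ of $f_1$, the variable $\Gamma_1$ is a centered Gaussian. The vectors $\sigma(W_0e)$ and $\sigma(-W_0e)$ have disjoint supports, so its variance is at least $\|W_0e\|^2/(4m)$. By (C.3), this is at least $1/(4m)$ with probability $1-o(1)$. Hence

$$\mathbb P(\Gamma_1>\varepsilon_T/\sqrt m)\ge\tfrac12-o(1).$$

Given $\theta_0^1$, the variable $\Gamma_2$ is symmetric, because negating the last layer of $f_2$ negates it. So $\mathbb P(\Gamma_2\ge0\mid\theta_0^1)\ge1/2$.

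With probability at least $1/4-o(1)\ge1/5$, therefore, (C.5) holds and its right side is positive. Candidate $1$ is then the unique maximizer in every round of the forced run. By induction on $t$, Algorithm 1 coincides with the forced run, and $\mathbf R_T=T$. $\blacksquare$

## D Proof of Theorem 5.3

### D.1 Preliminaries

The graph enters only through the following form of the discrete maximum principle.

**Lemma D.1 (Maximum principle).** *If $\mathbf h_t\ge\mathbf y_t\ge0$ entrywise, then $\max_i\mathbf v_t^*[i]\le\mathbf h_t[\hat i]$.*

*Proof.* The matrix $(\mathbf I-\alpha\mathbf P_t)^{-1}=\sum_{j\ge0}\alpha^j\mathbf P_t^j$ has nonnegative entries, so $\mathbf v_t\ge\mathbf v_t^*\ge0$. Let $M$ be the largest entry of $\mathbf v_t$ over all of $V$. The rows of $\mathbf P_t$ sum to at most one, so $\mathbf v_t\le\alpha M\mathbf 1+(1-\alpha)\mathbf h_t$.

Outside the candidates, the entries of $\mathbf v_t$ are thus at most $\alpha M$. Hence $M$ is attained at a candidate, including when $M=0$, and $\mathbf v_t[\hat i]=M$. It follows that $M\le\alpha M+(1-\alpha)\mathbf h_t[\hat i]$. Therefore $\max_i\mathbf v_t^*[i]\le M\le\mathbf h_t[\hat i]$. $\blacksquare$

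The rest is the argument of [9]. Let $\psi(x_{t,i})$ be the column of $\mathbf H^{1/2}$ indexed by $(t,i)$, and let $\theta^*=\mathbf H^{-1/2}\mathbf y$. On the contexts,

$$K(x,x')=\langle\psi(x),\psi(x')\rangle,\qquad y(x)=\langle\psi(x),\theta^*\rangle,\qquad\|\theta^*\|=S.$$

Write $x_t$ and $r_t$ for the selected context and its reward, and put

$$\mathbf A_t=\mathbf I+\sum_{\tau\le t}\psi(x_\tau)\psi(x_\tau)^\top,\qquad\xi_t=\sum_{\tau\le t}(r_\tau-y(x_\tau))\psi(x_\tau).$$

The Woodbury and Sylvester identities give

$$\mu_t(x)-y(x)=\langle\psi(x),\mathbf A_t^{-1}(\xi_t-\theta^*)\rangle,\qquad s_t(x)=\|\psi(x)\|_{\mathbf A_t^{-1}},\qquad\det\mathbf A_t=\det(\mathbf I+\mathbf K_t). \tag{D.1}$$

Also $\mathbf A_t\preceq\mathbf I+\mathbf H$, so $\log\det\mathbf A_t\le D$.

**Lemma D.2 (Confidence bound).** *With probability at least $1-\delta$, we have $|\mu_t(x)-y(x)|\le\beta_ts_t(x)$ for all $0\le t\le T$ and all contexts $x$.*

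*Proof.* By (3.3), the noise $r_t-y(x_t)$ has conditional mean zero, and it lies in $[-1,1]$. By Hoeffding's lemma, for each fixed $q$, the process

$$\exp\big(\langle q,\xi_t\rangle-\tfrac12q^\top(\mathbf A_t-\mathbf I)q\big)$$

is a supermartingale starting at $1$. Averaging over $q\sim\mathcal N(0,\mathbf I)$ gives the nonnegative supermartingale $(\det\mathbf A_t)^{-1/2}\exp\big(\frac12\|\xi_t\|^2_{\mathbf A_t^{-1}}\big)$.

By Ville's maximal inequality, it stays at most $1/\delta$ with probability at least $1-\delta$. On that event,

$$\|\xi_t-\theta^*\|_{\mathbf A_t^{-1}}\le\sqrt{\log\det\mathbf A_t+2\log(1/\delta)}+S\le\beta_t.$$

Apply Cauchy–Schwarz in (D.1). $\blacksquare$

### D.2 Regret analysis

*Proof of Theorem 5.3.* Let $\beta=B+\sqrt{D+2\log(1/\delta)}$. Then $\beta\ge\beta_t$ for all $t$, and $\beta\ge1/2$ because $D\ge\log2$.

On the event of Lemma D.2, we have $\mathbf h_t\ge\mathbf y_t$, and $\mathbf y_t\ge0$ by (3.3). By Lemma D.1 and (3.3), the regret in round $t$ is at most

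$$\min\{1,\ \mathbf h_t[\hat i]-y(x_t)\}\le2\beta\min\{1,s_{t-1}(x_t)\}.$$

Since $\det\mathbf A_t=(1+s_{t-1}(x_t)^2)\det\mathbf A_{t-1}$ and $\min\{1,u\}\le2\log(1+u)$ for $u\ge0$,

$$\sum_{t=1}^T\min\{1,s_{t-1}(x_t)^2\}\le2\log\det\mathbf A_T\le2D.$$

Cauchy–Schwarz now gives $\mathbf R_T\le2\beta\sqrt{2TD}$. $\blacksquare$
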